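# The Asymptotically Optimal Gap for Between Thresholds

Claude

*Autonomous unpublished manuscript*

### Charged Answers, Hyperbolic Distance, Exchangeable Couplings

## Abstract

Between Thresholds privately reports whether each query lies below, between or above two thresholds, and pays only for its $M$ answers "between". Existing analyses give gaps between the thresholds that suffice for particular algorithms. We ask how small the gap can be for any accurate mechanism, and answer this for every fixed $\epsilon>0$ and $0<\delta<1$, as $M\to\infty$ and the failure probability tends to zero.

Let $\mu$ be the Gaussian privacy parameter corresponding to $(\epsilon,\delta)$. If the frequencies of the answers outside the thresholds are prescribed, the optimal gap is $(2+o(1))\,d\sqrt M/\mu$, where $d$ is a hyperbolic distance between the two prescriptions. If there are $N$ queries, $N/M\to\infty$, and every answer outside the thresholds must be correct, it is $(2+o(1))\sqrt M\ln(N/M)/\mu$. For Above Threshold the latter constant is $1$. The lower bounds allow arbitrary state and correlated noise, and the matching mechanisms use neither.

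## 1. Introduction

Differential privacy [16] usually charges for every answer. The Sparse Vector technique [17] is the main exception: it answers a long stream of threshold queries and charges only for the positive answers. Bun, Steinke and Ullman [2] extended it to *Between Thresholds*, in which both "below" and "above" are free.

Barthe, Fong, Gaboardi, Grégoire, Hsu and Strub [1] study a variant that continues for $M$ charged answers and saves noise by perturbing its thresholds only once. Their analysis combines advanced composition with an *optimal subset coupling*, and asks for thresholds of order $\sqrt M\ln M$ apart. The coupling is optimal for a single sample from a given distribution. This suggests asking for the optimum of the whole interaction: **how close can the thresholds be, if the mechanism is arbitrary but must answer accurately outside them?**

Later work leaves two things open.

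- *The right mechanism.* The target-charging analysis of Cohen and Lyu [3] needs no threshold noise, but counts at least two private steps per charged answer. With optimal composition and a union bound over $N$ queries, it gives a gap of $(2\sqrt2+o(1))\sqrt M\ln N/\mu$.
- *A matching converse.* Steinke and Ullman [5] prove lower bounds of order $\sqrt M\log(N/M)$ for related selection problems. These leave a constant factor open, so they cannot tell whether shared threshold noise helps, or which noise is best.

We settle both points for fixed $(\epsilon,\delta)$, large $M$ and vanishing failure probability. After stating the results (§2) and some background (§3), we develop three tools.

- A composition theorem for mechanisms whose answer distribution follows a curve. The cost is the curve's speed in the Fisher metric divided by the expected charge (§4).
- A coupling of adjacent inputs that proves lower bounds with the exact Gaussian constant (§5).
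- A link between the two: the geodesic equation for the best curve is the identity that the lower bound needs (§6).

We combine them in §7, and close with related work (§8) and open questions (§9).

## 2. Motivating example

A database is a table of any size, and two databases are adjacent if they differ in one row. Queries are integer-valued and $1$-sensitive. An adversary chooses them adaptively. Their number is bounded, but the bound is arbitrary unless we specify it. A mechanism is $(\epsilon,\delta)$-*private* if, for every adversary, its transcript distributions on adjacent databases satisfy
$$\Delta_\epsilon(\mathbb P,\mathbb P'):=\sup_S\big(\mathbb P(S)-e^\epsilon\mathbb P'(S)\big)\le\delta .$$

A mechanism has a finite answer set $Y$, a *charge* $c:Y\to[0,\infty)$ that is not identically zero, and an integer *budget* $M\ge1$. It must keep answering until its total charge reaches $M$, and then it halts. It may keep any state and inspect the database in any way. There is no promise on the query values.

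For Between Thresholds, $Y=\{\mathsf L,\top,\mathsf R\}$. The answer $\top$ ("between") has charge $1$ and the other two are free. Our running example uses only one threshold $x_0$. It runs a logistic test twice, and pays when the runs disagree.

```
Twice(x0, λ, M, d) :=
  l ← []; m ← 0;
  while m < M and A has another query do
    q ← A(l);
    s ← 1 / (1 + exp(−λ·(q(d) − x0)));
    r1 ←$ Bernoulli(s); r2 ←$ Bernoulli(s);
    if r1 ≠ r2 then (y ← ⊤; m ← m + 1)
    else if r1 = 1 then y ← R else y ← L;
    l ← y :: l;
  return l
```

Charging for the disagreement of two runs is an idea of Cohen and Lyu [3], who analyze it for general private algorithms with a constant overhead. For logistic tests, the leading term is that of just $M$ steps of advanced composition.

**Theorem 1.** *For all $\lambda>0$, $M\ge 1$ and $\delta\in(0,1)$, Twice is $(\epsilon,\delta)$-private with*
$$\epsilon=(e^\lambda-1)\Big(\sqrt{2M\ln(1/\delta)}+\ln(1/\delta)\Big)+M(e^\lambda-1-\lambda).$$

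The proof is in the appendix. Our main concern is whether anything can do better.

From now on fix $\epsilon>0$ and $\delta\in(0,1)$. With $\Phi$ the standard normal distribution function, let $\mu>0$ solve $\delta_\epsilon(\mu)=\delta$, where
$$\delta_\epsilon(m)=\Phi\Big(\frac m2-\frac\epsilon m\Big)-e^\epsilon\,\Phi\Big(-\frac m2-\frac\epsilon m\Big).$$
For orientation, $\mu\sim\epsilon/\sqrt{2\ln(1/\delta)}$ as $\delta\to0$.

An arbitrary mechanism need not have internal thresholds, so we put them in the specification. Given integers $a<b$, a query is *low* if its value is at most $a$, and *high* if its value is at least $b$. We consider two versions.

- A run of *Between Thresholds* is correct if it answers $\mathsf L$ on low queries and $\mathsf R$ on high ones.
- *Above Threshold* has answers $\{\mathsf L,\top\}$, with the same charges. A run is correct if it answers $\mathsf L$ on low queries and $\top$ on high ones.

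The variant in [1] reports only whether a value is near an interval. That task is equivalent to Above Threshold. In one direction, use minus the distance to the interval as the query. In the other, clip the query at the interval's left endpoint.

**Theorem 2 (All answers correct).** *Let $k=2$ for Between Thresholds and $k=1$ for Above Threshold. Allow at most $N$ queries. Suppose that $M\to\infty$, $N/M\to\infty$ and*
$$\frac{b-a}{\sqrt M\,\ln(N/M)}\to\gamma\in(0,\infty).$$

1. *If $\gamma>k/\mu$, then for large $M$ there is an $(\epsilon,\delta)$-private mechanism whose runs are always correct.*
2. *If $\gamma<k/\mu$, then no sequence of $(\epsilon,\delta)$-private mechanisms has worst-case failure probability tending to zero.*

A finer picture appears when some errors are allowed. Let $Y$ and $c$ be arbitrary. Let $\mathcal P,\mathcal Q$ be disjoint closed convex sets of distributions on $Y$, each containing a distribution of full support.

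**Definition 3.** A mechanism is *$\xi$-accurate* if, for every database and adversary, the following holds with probability at least $1-\xi$. If $n$ low queries are answered and $H\in\mathbb N^Y$ is the histogram of their answers, then $\|H-nP\|_1\le\xi(n+M)$ for some $P\in\mathcal P$. The same holds for high queries and $\mathcal Q$.

Represent a distribution $P$ by the nonnegative unit vector $\psi=\sqrt P$. Its expected charge is $C(\psi)=\sum_yc(y)\psi_y^2$. For a piecewise $C^1$ curve of such vectors along which $C>0$, put
$$\operatorname{len}_c(\psi)=\int\frac{\|\psi'(u)\|_2}{\sqrt{C(\psi(u))}}\,du .$$
Let $d_c(\mathcal P,\mathcal Q)$ be the infimum of the lengths of curves from $\mathcal P$ to $\mathcal Q$.

**Theorem 4 (Prescribed frequencies).** *Fix $Y,c,\mathcal P,\mathcal Q$ as above, and put $\gamma^*=2d_c(\mathcal P,\mathcal Q)/\mu$. Suppose that $M\to\infty$ and $(b-a)/\sqrt M\to\gamma\in(0,\infty)$.*

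1. *If $\gamma>\gamma^*$, then for large $M$ there are $(\epsilon,\delta)$-private, $\xi$-accurate mechanisms with $\xi\to0$.*
2. *If $\gamma<\gamma^*$, there is no such sequence of mechanisms.*

Both converses use only non-adaptive counting queries, shifted by a public constant, on sufficiently large tables.

**Corollary 5 (Hyperbolic distance).** *Suppose that one answer $\top$ has charge $1$ and all others are free. If $P(\top),Q(\top)>0$, then*
$$\cosh d_c(P,Q)=\frac{1-\sum_{y\ne\top}\sqrt{P(y)Q(y)}}{\sqrt{P(\top)Q(\top)}}. \tag{1}$$
*For Between Thresholds this has two consequences.*

1. *With an error rate $\eta\in(0,1/2)$, that is, $\mathcal P=\{P:P(\mathsf L)\ge1-\eta\}$ and $\mathcal Q=\{Q:Q(\mathsf R)\ge1-\eta\}$,*
$$\gamma^*=\frac2\mu\operatorname{arcosh}\frac{1-\eta}{\eta}.$$
2. *If $\mathcal P$ and $\mathcal Q$ are the single distributions $\big((1-s)^2,\,2s(1-s),\,s^2\big)$ for two values $0<s_0<s_1<1$, then Twice, with values clipped to $[a,b]$, achieves every $\gamma>\gamma^*$.*

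## 3. Background

### 3.1 Mathematical preliminaries

Limits are taken as $M\to\infty$, and $o_P,O_P$ denote bounds in probability. We use the martingale central limit theorem [8, Corollary 3.1]. If the summed conditional variances of a martingale difference array converge in probability to a constant $s^2>0$, and the conditional Lindeberg condition holds, then the row sums converge in law to $\mathcal N(0,s^2)$.

We also use standard models of hyperbolic space [9]. The hemisphere $\{\|\psi\|_2=1,\ \psi_\top>0\}$ with line element $\|d\psi\|_2/\psi_\top$ is one of them. Its distance satisfies
$$\cosh d(\psi,\phi)=\frac{1-\sum_{y\neq\top}\psi_y\phi_y}{\psi_\top\phi_\top}.$$
Dropping the coordinate $\psi_\top$ gives the Klein model, where geodesics are straight chords. In the Klein disc, a chord is perpendicular to another if its extension passes through the pole of the other. The common perpendicular of two disjoint lines realizes their distance.

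### 3.2 Differential privacy

Let $\mathcal L=\ln(d\mathbb P/d\mathbb P')$ be the privacy loss. Then
$$\Delta_\epsilon(\mathbb P,\mathbb P')=\mathbb E_{\mathbb P}\big(1-e^{\epsilon-\mathcal L}\big)_+ .$$
This quantity does not increase under post-processing or mixing, so we may take adversaries to be deterministic. If $\mathcal L\sim\mathcal N(m^2/2,m^2)$, it equals $\delta_\epsilon(m)$, which increases continuously and strictly from $0$ to $1$ [7].

We do not use the advanced composition rule of [1]. As printed, its premise bounds the divergence in one direction only, which is not enough. A point mass and a coin that agrees with it with probability $e^{-\epsilon}$ have $\Delta_\epsilon=0$, yet $n$ copies have loss exactly $n\epsilon$. The later treatment in [6] uses symmetric liftings.

## 4. Composition along a curve

Our mechanisms assign each integer $x$ a point $\psi(u(x))$ on a curve. They answer a query of value $x$ with a fresh sample from $\psi(u(x))^2$. In the next statement the curve and the charge may depend on $M$, provided the charges stay bounded.

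**Proposition 6.** *Fix $\nu,G>0$ and put $h=\nu/\sqrt M$. Let $\psi$ be a curve on $[u_0,u_1]$ with positive coordinates and $|\psi_y'|\le G\psi_y$. Suppose that, for every integer $x$, the parameters $u(x)$ and $u(x+1)$ differ by at most $\sqrt h$, and the arc between them has length at most $h$. Suppose also that halting is determined by the transcript, and that the total charge is always at most $(1+o(1))M$. Then the mechanism is $(\epsilon,\delta_\epsilon(2\nu)+o(1))$-private.*

*Such an assignment exists with $u(x)=u_0$ for $x\le a$ and $u(x)=u_1$ for $x\geq b$ whenever*
$$b-a\ \ge\ \operatorname{len}_c(\psi)/h+(u_1-u_0)/\sqrt h . \tag{2}$$

*Proof.* For the last claim, cut the curve where the increasing function $\operatorname{len}_c(\psi|_{[u_0,u]})/h+(u-u_0)/\sqrt h$ takes integer values.

For privacy, take any sequence of adversaries and pairs of adjacent databases. Given the past, let $K,K'$ be the two answer distributions in round $i$. Put $\ell_i=\ln(K(y_i)/K'(y_i))$, so that $|\ell_i|\le2G\sqrt h$. Write $\mathbb E_i$ for conditional expectation on the first database, and let $C_i=\mathbb E_i\,c(y_i)$. All these quantities are zero after halting.

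Along the arc from $\sqrt K$ to $\sqrt{K'}$, the expected charge varies by a factor $1+O(\sqrt h)$. Hence
$$\mathbb E_i\big(1-e^{-\ell_i/2}\big)^2=\big\|\sqrt K-\sqrt{K'}\big\|_2^2\le(1+o(1))\,h^2C_i .$$
Since $\mathbb E_ie^{-\ell_i}=1$, Taylor expansion shows that the conditional variance $V_i$ of $\ell_i$ satisfies, uniformly,
$$V_i\le(4+o(1))\,h^2C_i,\qquad \mathbb E_i\ell_i=(\tfrac12+o(1))\,V_i .$$

The martingale $\sum_i(c(y_i)-C_i)$ has second moment at most $(\max c)\,\mathbb E\sum_ic(y_i)=O(M)$. So $\sum_iC_i\le M+o_P(M)$, and
$$V:=\sum_iV_i\le4\nu^2+o_P(1).$$

For the fixed pair of databases, $V$ is a function of the transcript. Append $M$ further rounds. Each outputs a sample from $\mathcal N(0,1)$ on the first database and from $\mathcal N(g,1)$ on the second, where $g^2=(4\nu^2-V)_+/M$. This can only increase $\Delta_\epsilon$.

The conditional variances of the loss increments now sum to $\max(V,4\nu^2)$, which tends to $4\nu^2$ in probability. Their conditional means sum to $2\nu^2+o_P(1)$. The Lindeberg condition holds because the old increments are uniformly small and the new ones are Gaussian with variance $O(1/M)$.

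So the total loss converges in law to $\mathcal N(2\nu^2,4\nu^2)$. The function $(1-e^{\epsilon-\mathcal L})_+$ is bounded and continuous, which gives the claim. The bound is uniform because the sequence of adversaries and databases was arbitrary. ∎

## 5. Exchangeable couplings

For lower bounds, we first remove the mechanism's access to anything but the query values. The proof is in the appendix.

**Lemma 7.** *Fix $N$ and a finite set $B\subset\mathbb Z$. From any $(\epsilon,\delta)$-private mechanism one obtains a randomized map $A$ on $B^N$ with two properties.*

1. *$A(x)$ is a mixture of runs on fixed shifted counting queries with values $x_1,\dots,x_N$.*
2. *$\Delta_\epsilon(A(x),A(x'))\le\delta+1/M$ whenever $|x_i-x_i'|=1$ for all $i$.*

Now consider the edges $\{a+j,a+j+1\}$, for $j$ in a finite interval of integers. Give edge $j$ a coordinate $t_j=t_0+jh$, a weight $w(t_j)>0$, and a score $g_y(t_j)$ for each answer $y$. These will be chosen later.

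Independently for $i=1,\dots,N$, draw an edge $j_i$ with probability proportional to its weight, and order its endpoints uniformly at random as $(X_i,X_i')$. The pair $(X,X')$ is exchangeable. Run $A(X)$, and for each answered query put
$$\ell_i=(X_i'-X_i)\,h\,g_{y_i}(t_{j_i}).$$
Sums over $i$ below range over the answered queries.

The mechanism never sees $X'$. So, given $X$ and all the answers, the $\ell_i$ are independent, however the answers were correlated. If $X_i=a+j$ and $y_i=y$, the conditional mean and second moment of $\ell_i$ are
$$m_i=h\,\frac{(wg_y)(t_j)-(wg_y)(t_{j-1})}{w(t_j)+w(t_{j-1})},\qquad v_i=h^2\,\frac{(wg_y^2)(t_j)+(wg_y^2)(t_{j-1})}{w(t_j)+w(t_{j-1})}. \tag{3}$$
At the two extreme values of $X_i$, the missing edge has weight zero.

**Proposition 8.** *Fix $\nu>0$, and consider a sequence of such experiments for $(\epsilon,\delta)$-private mechanisms. Suppose that $|\ell_i|\le\theta$ for some $\theta\to0$, and that with probability tending to one*
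$$2\sum_im_i\ge(1-\theta)\Big(\nu^2+\sum_iv_i\Big),\qquad \sum_im_i^2\le\theta\Big(1+\sum_iv_i\Big). \tag{4}$$
*Then $2\nu\le\mu$.*

*Proof.* Let $Z=\sum_i\ell_i\big/\sqrt{\sum_i\ell_i^2}$, with $0/0=0$. For fixed answers, exchanging $X$ and $X'$ changes the sign of $Z$. Apply Lemma 7 for each value of $(X,X')$, average, and use exchangeability. This gives
$$\Pr[Z>z]\le e^\epsilon\Pr[Z<-z]+\delta+1/M. \tag{5}$$

We claim that $\limsup\Pr[Z\le z]\le\Phi(z-\nu)$ for every real $z$. It suffices to prove this conditionally, along any sequence of values of $X$ and of the answers that satisfies (4). Put $S=\sum_iv_i$. After passing to a subsequence, there are two cases.

- *$S\to0$.* Then $\sum\ell_i^2\to0$ in probability, while $\sum\ell_i\ge\nu^2/2-o_P(1)$. So $Z\to\infty$ in probability.
- *$S$ is bounded away from zero.* The variance of $\sum\ell_i$ is $S-\sum m_i^2=(1-o(1))S$. By Lindeberg's theorem, $\sum(\ell_i-m_i)/\sqrt S$ is asymptotically standard normal. The variance of $\sum\ell_i^2$ is at most $\theta^2S$, so $\sum\ell_i^2/S\to1$ in probability. Finally, (4) and $\nu^2+S\ge2\nu\sqrt S$ give $\sum m_i/\sqrt S\ge(1-\theta)\nu$.

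The claim follows in both cases. Now (5) yields $\Phi(\nu-z)\le e^\epsilon\Phi(-\nu-z)+\delta$. At $z=\epsilon/(2\nu)$ this reads $\delta_\epsilon(2\nu)\le\delta$. ∎

## 6. Optimal curves

To apply Proposition 8, we want every unit of charge to contribute $h^2$ to $\sum(2m_i-v_i)$, wherever the mechanism spends it. By (3), this calls for
$$(wg_y)'=w\,\big(c(y)+g_y^2\big)\qquad\text{for every }y\in Y. \tag{6}$$
We will see that a shortest curve supplies a solution. It is convenient to add a small surcharge to every answer first, which the next lemma permits. Its proof is in the appendix.

**Lemma 9.** $d_{c+\kappa}(\mathcal P,\mathcal Q)\to d_c(\mathcal P,\mathcal Q)$ *as $\kappa\downarrow0$.*

**Lemma 10.** *Suppose that all charges are positive, and let $\zeta>0$. There are $D\ge d_c(\mathcal P,\mathcal Q)$ and smooth functions $w\ge1/\max c$ and $g_y$ on $[0,D]$ that satisfy (6) and*
$$w(0)\sum_yP'(y)g_y(0)\ge-\zeta,\qquad -w(D)\sum_yQ'(y)g_y(D)\ge-\zeta \tag{7}$$
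*for all $P'\in\mathcal P$ and $Q'\in\mathcal Q$.*

*Proof.* The line element $\|d\psi\|_2/\sqrt C$ defines a smooth Riemannian metric on the whole unit sphere. Write $d$ for its distance and put $\beta=\zeta/(2|Y|)$. Choose $(P,Q)\in\mathcal P\times\mathcal Q$ to minimize
$$d\big(\sqrt P,\sqrt Q\big)-\beta\sum_y\ln\big(P(y)Q(y)\big).$$
A minimizer exists by compactness, and both distributions have full support. Let $\psi:[0,D]\to\mathbb R^Y$ be a shortest geodesic from $\sqrt P$ to $\sqrt Q$, with unit speed, so that $\|\psi'\|_2^2=C$. Put $w=1/C$.

The Euler–Lagrange equations for the energy $\int w\|\psi'\|_2^2$ on the sphere are
$$(w\psi_y')'+w\,c(y)\,\psi_y=\Lambda\psi_y,$$
with a multiplier $\Lambda(t)$. Multiply by $\psi_y$ and sum. Since $\langle\psi,\psi'\rangle=0$, we get $\Lambda=-w\|\psi'\|_2^2+wC=0$. Thus
$$(w\psi_y')'=-w\,c(y)\,\psi_y. \tag{8}$$

Each $\psi_y$ is a nonzero solution of a linear second-order equation, so its zeros are simple. If it had a zero, replacing $\psi_y$ by $|\psi_y|$ would give a shortest curve with a corner, which is impossible. So all coordinates are positive, and $D\ge d_c(\mathcal P,\mathcal Q)$. For $g_y=-\psi_y'/\psi_y$, equation (8) becomes (6).

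For (7), move $P$ to $P+r(P'-P)$ for small $r>0$. We have $\sum_yP(y)g_y(0)=-\langle\psi,\psi'\rangle=0$. The first variation of length therefore shows that the distance increases by at most
$$\frac r2\,w(0)\sum_yP'(y)g_y(0)+o(r).$$
The logarithmic term increases by at most $r\beta|Y|+o(r)$. Minimality gives the first inequality in (7). Moving $Q$ gives the second. ∎

With a single charged answer, the shortest curves are explicit.

*Proof of Corollary 5.* Here $C=\psi_\top^2$, so the metric is that of the hemisphere model. The nonnegative vectors form a convex set in Klein coordinates. Restricting curves to them therefore changes no distance, and (1) follows.

For part 1, put $p=\sqrt{1-\eta}$. In the Klein disc, the two sets lie in the disjoint half-planes $\psi_{\mathsf L}\ge p$ and $\psi_{\mathsf R}\ge p$. The bounding lines have poles $(1/p,0)$ and $(0,1/p)$, so their common perpendicular is $\psi_{\mathsf L}+\psi_{\mathsf R}=1/p$. Its feet $(p,\eta/p)$ and $(\eta/p,p)$ belong to $\mathcal P$ and $\mathcal Q$. At both feet, $\top$ has probability $\eta(1-2\eta)/(1-\eta)$. Formula (1) gives $\cosh d_c=(1-\eta)/\eta$.

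For part 2, Twice follows the curve
$$\psi(u)=\frac{(e^{-u},\ \sqrt2,\ e^{u})}{2\cosh u},\qquad u=\frac{\lambda(x-x_0)}2. \tag{9}$$
This is the chord $\psi_{\mathsf L}+\psi_{\mathsf R}=1$, so it is a geodesic. It has unit speed, since $\|\psi'\|_2^2=C=1/(2\cosh^2u)$, and it satisfies $|\psi_y'|\le2\psi_y$.

Choose $\lambda$ and $x_0$ to send $a$ and $b$ to the prescribed points. Each step then has length at most $d_c/(b-a)$. Proposition 6 gives privacy for any $\nu$ with $d_c/\gamma<\nu<\mu/2$. Accuracy follows from the law of large numbers, as in the first part of §7. ∎

## 7. Proving the gap theorems

We now assemble the pieces. Each upper bound applies Proposition 6 to a short curve. Each lower bound applies Proposition 8 to a solution of (6), and uses accuracy only at the two ends.

**The mechanism for Theorem 4.** Choose a curve $\psi$ from $\mathcal P$ to $\mathcal Q$ and a number $\nu$ with $\operatorname{len}_c(\psi)/\gamma<\nu<\mu/2$.

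We may assume that $\psi$ has positive coordinates. Indeed, let $R_u$ interpolate linearly between full-support members of $\mathcal P$ and $\mathcal Q$, and replace $\psi$ by $\sqrt{(1-r)\psi^2+rR_u}$. The endpoints stay in $\mathcal P$ and $\mathcal Q$. The squared Euclidean speed is at most $(1-r)\|\psi'\|_2^2+O(r)$, and the expected charge is at least $(1-r)C$. So the strict inequality survives for small $r$.

Now (2) holds for large $M$, and the total charge is at most $M+\max c$. Proposition 6 gives privacy, because $\delta_\epsilon(2\nu)<\delta$.

The answers to low queries form an initial segment of an i.i.d. sequence with a fixed law $P\in\mathcal P$. By the strong law of large numbers, its histograms satisfy $\sup_n\|H_n-nP\|_1/(n+M)\to0$ almost surely. The same holds for high queries. So the mechanism is $o(1)$-accurate.

**The converse for Theorem 4.** Suppose that $\gamma<\gamma^*$, and that private $\xi$-accurate mechanisms exist with $\xi\to0$. By Lemma 9, we can fix $\kappa>0$ and $\nu$ such that
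$$\mu/2<\nu<D_\kappa/\gamma,\qquad\text{where }\tilde c=c+\kappa\text{ and }D_\kappa=d_{\tilde c}(\mathcal P,\mathcal Q).$$
We ask $N=\lceil M/\kappa\rceil$ queries. The mechanism either exhausts its budget or answers them all. In both cases $\sum_i\tilde c(y_i)\ge M$.

Apply Lemma 10 to $\tilde c$, with $\zeta$ so small that
$$\frac{D_\kappa^2}{\gamma^2}\Big(1-\frac{2\zeta\max\tilde c}{\kappa D_\kappa}\Big)>\nu^2. \tag{10}$$
The resulting $D,w,g_y$ do not depend on $M$, and $I:=\int_0^Dw\ge D_\kappa/\max\tilde c$.

Put $h=D/(b-a-1)$ and $t_j=jh$, so that $h^2M\to D^2/\gamma^2$. Choose a multiple $\sigma$ of $h$ such that $\sigma$, $h/\sigma$ and $\xi/\sigma$ all tend to zero. Extend $w$ to $[-\sigma,D+\sigma]$ by its endpoint values. Extend each $g_y$ linearly so that it vanishes at $-\sigma$ and at $D+\sigma$. We use all edges whose coordinates lie in this interval.

By (3) and (6),
$$\frac{2m_i-v_i}{h^2}=\tilde c(y_i)+\begin{cases}O(h)&\text{if }a<X_i<b,\\ g_{y_i}(0)/\sigma+O(1)&\text{if }X_i\le a,\\ -g_{y_i}(D)/\sigma+O(1)&\text{if }X_i\ge b.\end{cases}$$
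The only exceptions are the two extreme values of $X_i$, where $O(1)$ must be replaced by $O(1/\sigma)$. There are $O_P(N\sigma)$ low or high queries, and $O_P(Nh)$ extreme ones. So all the error terms sum to $o_P(M)$.

A query is low with probability $(1+o(1))\,\sigma w(0)/I$, and $N\sigma\to\infty$. Hence the number $n$ of answered low queries is at most $(1+o_P(1))N\sigma w(0)/I$. On an accurate run, (7) gives
$$\frac1\sigma\sum_{i:\,X_i\le a}g_{y_i}(0)\ \ge\ -\frac{\zeta n}{\sigma w(0)}-O\Big(\frac{\xi M}{\sigma}\Big)\ \ge\ -\frac{\zeta N}{I}-o_P(M).$$
The high queries contribute at least the same amount. Therefore
$$\sum_i(2m_i-v_i)\ge h^2M\Big(1-\frac{2\zeta}{\kappa I}-o_P(1)\Big).$$
By (10), this exceeds $\nu^2$ with probability tending to one.

Finally, $|\ell_i|=O(h)$ and $\sum_im_i^2=O(Nh^4/\sigma^2)=o(1)$. Proposition 8 gives $2\nu\le\mu$, a contradiction. ∎

**The mechanisms for Theorem 2.** Take the curve (9) on $[-U,U]$, with $U=\frac12\ln(NM)$. At either end, a wrong answer has probability at most $2/(NM)$.

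For the analysis only, use the charge $c+\kappa$ with $\kappa=M/(N\ln(N/M))$. Every run has total charge at most $M+\kappa N=(1+o(1))M$. Since $\|\psi'\|_2^2=C\le2e^{-2|u|}$, each half of the curve has length at most
$$\int_0^\infty\min\big\{1,\sqrt{2/\kappa}\,e^{-u}\big\}\,du=\tfrac12\ln\frac2\kappa+1=\big(\tfrac12+o(1)\big)\ln\frac NM .$$

For Above Threshold, merge the answer $\mathsf R$ into $\top$. This does not increase the Euclidean speed, does not decrease the expected charge, and preserves $|\psi_y'|\le2\psi_y$. On $u\ge0$ the expected charge is now at least $3/4$, so that half has length $O(1)$.

In both versions, the length is at most $(k/2+o(1))\ln(N/M)$. Fix $\nu$ with $k/(2\gamma)<\nu<\mu/2$. The last term of (2) is $O(M^{1/4}\ln N)=o(\sqrt M\ln(N/M))$, so (2) holds for large $M$. The mechanism is thus $(\epsilon,\delta_\epsilon(2\nu)+o(1))$-private.

Now replace its answers on low and high queries by the correct ones. On every database, this changes the transcript distribution by at most $2/M$ in total variation. So $\Delta_\epsilon$ grows by at most $2(1+e^\epsilon)/M$, as in the up-to-bad rules of [1]. The new mechanism is always correct, and it is $(\epsilon,\delta)$-private for large $M$.

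**The converse for Theorem 2.** Suppose that $\gamma<k/\mu$ and that the failure probability tends to zero. Put
$$\tau=\tfrac12\ln\frac N{8M},\qquad h=\frac{k\tau}{b-a-1},\qquad t_j=-\tau+jh\quad(0\le j\le b-a-1).$$
The values $X_i$ lie in $[a,b]$. The coordinates span $[-\tau,\tau]$ if $k=2$, and $[-\tau,0]$ if $k=1$. Also $h\sqrt M\to k/(2\gamma)>\mu/2$.

We use the weights and scores of the curve (9):
$$w=\cosh^2t,\qquad g_{\mathsf L}=\tanh t+1,\qquad g_\top=\tanh t,\qquad g_{\mathsf R}=\tanh t-1 .$$
They satisfy (6). Its two sides equal $e^{2t}$, $\cosh2t$ and $e^{-2t}$ for the three answers. Each of these functions $F$ satisfies
$$\int_t^{t+h}F=\tfrac12\tanh(h)\,\big(F(t)+F(t+h)\big).$$
With $\rho=\tanh(h)/h\to1$, formula (3) therefore gives the exact identity
$$2m_i=\rho\,\big(h^2c(y_i)+v_i\big)\qquad\text{if }a<X_i<b. \tag{11}$$

Next consider the endpoints, on a correct run. Let $r=1-\tanh\tau$, so that $8M/N\le r\le16M/N$. If $X_i=a$, then $\ell_i=hr$, and so $2m_i-v_i\ge hr$. If $X_i=b$, the same holds for $k=2$, while $\ell_i=0$ for $k=1$.

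We need two counts. Comparison with the integral gives $\sum_jw(t_j)\le2w(\tau)(1+1/h)$. So $\Pr[X_i=a]\ge h/6$ for large $M$. Since $Nh\to\infty$, at least $Nh/8$ queries have value $a$ with probability tending to one. For $k=1$, we also have $\sum_jw(t_j)\ge\sinh(2\tau)/(4h)$. In that case the expected number of queries of value $b$ is $O(hM)=o(M)$.

A correct run can end in two ways.

- *It gives $M$ answers $\top$.* All but $o_P(M)$ of them occur strictly between $a$ and $b$. By (11), each of those contributes $\rho h^2$ to $\sum(2m_i-\rho v_i)$.
- *It answers all $N$ queries.* Then the queries of value $a$ contribute at least $(Nh/8)\,hr\ge h^2M$.

Every other term of this sum is nonnegative. So the first inequality in (4) holds with probability tending to one, for any fixed $\nu\in(\mu/2,\,k/(2\gamma))$.

For the second inequality, note that $|\ell_i|\le2h$. By (11), the interior queries contribute at most $h\,(h^2M+\sum v_i)$ to $\sum m_i^2$. The endpoints contribute at most $Nh^2r^2=O(M/N)=o(1)$. Proposition 8 now gives $2\nu\le\mu$, a contradiction. ∎

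## 8. Related Works

Between Thresholds is due to Bun, Steinke and Ullman [2]. Coupling analyses for many charged answers appear in [1] and in Hsu's thesis [6].

The closest upper bounds are those of Cohen and Lyu [3]. Their target-charging technique dispenses with threshold noise and covers Between Thresholds with any positive gap. It also includes the device of running a test twice. Liu et al. [4] sharpen its count of private steps and extend it to other accountants. These analyses apply to general private algorithms, and bound the cost of a given one. We optimize over all mechanisms for threshold queries. The use of bounded noise to avoid a union bound goes back to Dagan and Kur [14], in the setting where every answer is charged.

The closest lower bound is that of Steinke and Ullman [5], who extend fingerprinting [15] to selection and multiple testing. The order of growth in Theorem 2 is what their work predicts, and their argument needs much smaller tables than ours. Proposition 8 is a fingerprinting argument too, built on an antisymmetric statistic of an exchangeable pair as in Stein's method [18]. The new ingredient is to read both the hard distribution and the scores off a geodesic, which makes the two bounds meet.

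Gaussian limits for composition are developed by Dong, Roth and Su [10]. Dong, Su and Zhang [11] and Wei, Bienstock and Polychroniadou [12] study asymptotic optimality among additive-noise mechanisms. Soto [13] defines privacy through the Fisher–Rao distance. For a constant charge, $d_c$ is a multiple of that distance, and the geometry is spherical. The hyperbolic geometry comes from dividing by the probability of the charged answer.

## 9. Concluding remarks

For fixed privacy parameters, a large budget and vanishing failure probability, we have determined the optimal gap for Between Thresholds to first order. In this regime, threshold noise and other shared state give no advantage over independent answers drawn along a geodesic.

Our converses give no rate of convergence, so they do not determine the constant when $\delta$ shrinks with $M$. Theorem 2 also leaves open the case of bounded $N/M$, where the limits on queries and on charges are both active. Finally, a finite form of Proposition 6 could serve as a loop rule in a relational program logic, charging each iteration only for the answer it gives.

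## Appendix A. Omitted proofs

**Proof of Theorem 1.** Put $K=e^\lambda-1$. Take $0<t<1/K$ and $\alpha=1+t$, and define
$$\omega(r)=\alpha r^{\alpha-1}-(\alpha-1)r^\alpha.$$
This function decreases on $r\ge1$. Its value $\omega_0:=\omega(e^\lambda)=e^{t\lambda}(1-tK)$ lies in $(0,1]$.

In one round, let $s,s'$ be the coin biases on two adjacent databases, and let $P,P'$ be the answer distributions. Exchanging $\mathsf L$ and $\mathsf R$ if necessary, the odds of $s$ are $r$ times those of $s'$, with $1\le r\le e^\lambda$. Then
$$\sum_yP(y)^\alpha P'(y)^{1-\alpha}\,\omega(r)^{c(y)}=\frac{p(s')}{f(s')},$$
where
$$p(z)=(1-z)^2+2\omega(r)r^\alpha z(1-z)+r^{2\alpha}z^2,\qquad f(z)=\big(1+(r-1)z\big)^{2\alpha}.$$

The quadratic $p$ agrees with $f$ at $0$ and at $1$, and $p'(1)=2\alpha r^{2\alpha-1}(r-1)=f'(1)$. By the Hermite remainder formula, for each $z\in[0,1]$ there is $z^*\in[0,1]$ with
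$$f(z)-p(z)=\tfrac16f'''(z^*)\,z(1-z)^2.$$
This is nonnegative because $2\alpha>2$. So the sum above is at most $1$, and it remains so with $\omega_0$ in place of $\omega(r)$.

Let $\mathcal L$ be the loss so far and $m$ the number of answers $\top$ so far. We have shown that $e^{t\mathcal L}\omega_0^m$ is a supermartingale. Since $m\le M$,
$$\mathbb E\,e^{t\mathcal L}\le e^{-t\lambda M}(1-tK)^{-M}.$$

Put $z=\sqrt{2\ln(1/\delta)/M}$ and $B=1+z+z^2/2\le e^z$. The stated $\epsilon$ equals $M(KB-\lambda)$. Markov's inequality with $tK=1-1/B$ gives
$$\Pr[\mathcal L>\epsilon]\le B^Me^{-M(B-1)}\le e^{-Mz^2/2}=\delta. \qquad∎$$

**Proof of Lemma 7.** Take a large even $n$. Given $x\in B^N$, draw a uniformly random $n\times N$ table of bits whose $i$-th column has $n/2+x_i$ ones. Let query $i$ be the number of ones in column $i$, minus $n/2$. Let $A(x)$ be the mechanism's answers. This gives the first property.

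Suppose that $|x_i-x_i'|=1$ for all $i$. Let $z$ be the row with $z_i=0$ exactly where $x_i'=x_i+1$. Consider tables for $x$ with one marked row equal to $z$. Complementing the marked row is a bijection onto tables for $x'$ with one marked row equal to the complement of $z$. So the uniform distributions on these two sets of marked tables can be coupled to be always adjacent.

Forgetting the mark gives density $W/\mathbb EW$ with respect to the uniform table, where $W$ counts the eligible rows. The columns are independent. As $n\to\infty$, a given row is eligible with probability tending to $2^{-N}$, and two given rows with probability tending to $4^{-N}$. Hence $W/\mathbb EW\to1$ in $L^2$.

Both marginals of the coupling are therefore within $o(1)$ of uniform in total variation, and $\Delta_\epsilon(A(x),A(x'))\le\delta+o(1)$ as $n\to\infty$. There are finitely many pairs $(x,x')$, so one $n$ makes every error at most $1/M$. ∎

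**Proof of Lemma 9.** Clearly $d_{c+\kappa}\le d_c<\infty$. Take a curve from $\mathcal P$ to $\mathcal Q$ whose $(c+\kappa)$-length is at most $D_0=d_c+1$. By Cauchy–Schwarz,
$$\big|(\ln(C+\kappa))'\big|\le2\sqrt{\max c}\;\frac{\|\psi'\|_2}{\sqrt{C+\kappa}}.$$
So $C+\kappa$ varies along the curve by a factor of at most $e^{2D_0\sqrt{\max c}}$.

The sets $\mathcal P$ and $\mathcal Q$ are compact and disjoint, so the curve has Euclidean length at least some fixed $r_0>0$. Hence $C+\kappa\ge(r_0/D_0)^2$ somewhere on it. It follows that $C+\kappa\ge c_0$ along the whole curve, for a constant $c_0>0$ independent of $\kappa$ and of the curve.

For $\kappa<c_0$, this gives $C\ge(1-\kappa/c_0)(C+\kappa)$. Therefore $d_c\le d_{c+\kappa}/\sqrt{1-\kappa/c_0}$. ∎
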